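# The number of order parameters in the free energy formula for non-convex spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Ho and Issa compute the limit free energy of a vector spin glass by fixing the empirical measure of the spins, solving a Hamilton–Jacobi equation, and minimizing over the measure. We ask how much of the empirical measure has to be fixed in multi-species Sherrington–Kirkpatrick models. For every connected non-convex interaction and every $k$, we construct even, finitely supported spin laws and a temperature at which no $k$ continuous functions of the empirical measure give the right answer. Conversely, for finitely supported spin laws it suffices to fix the marginals of any set of species whose removal leaves a convex model. For bipartite interaction graphs the two bounds match: over even laws with at most $2\ell+2$ atoms, the worst-case number of functions needed is exactly $\ell$ times the vertex cover number.

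## 1. Introduction

### The model

Fix $D\ge2$ and a symmetric $D\times D$ matrix $\Delta$ with nonnegative entries. The interaction graph joins $d$ to $e$ when $\Delta_{de}>0$. We assume throughout that this graph is connected. For $\sigma\in\mathbb R^{D\times N}$, let
$$H_N(\sigma):=\frac1{\sqrt N}\sum_{d,e=1}^D\sqrt{\Delta_{de}}\sum_{i,j=1}^N g^{de}_{ij}\sigma_{d,i}\sigma_{e,j},$$
where the $g^{de}_{ij}$ are independent standard Gaussians. Its covariance is $N\xi(\sigma\sigma'^{\intercal}/N)$, where $\xi(a):=\sum_{d,e}\Delta_{de}a_{dd}a_{ee}$. The model is convex if and only if $\Delta\succeq0$. The columns of $\sigma$ have law $\mu=\mu_1\otimes\dots\otimes\mu_D$, where each $\mu_d$ has finite support in $\mathbb R$.

Let $\mathcal Q_r$ be the set of right-continuous increasing $L^r$ paths from $[0,1)$ to the positive semidefinite $D\times D$ matrices. The enriched free energy is
$$\bar F_N(t,q):=-\frac1N\mathbb E\log\iint e^{\sqrt{2t}H_N(\sigma)-tN\xi(\sigma\sigma^\intercal/N)+\sqrt2W^q(\alpha)\cdot\sigma-q(1)\cdot\sigma\sigma^\intercal}\mu^{\otimes N}(\mathrm d\sigma)\,\mathfrak R(\mathrm d\alpha).$$
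Here $\mathfrak R$ is the Ruelle cascade with uniform overlap, and $W^q$ has independent Gaussian columns with covariance $q(\alpha\wedge\alpha')$; see [CHI, Section 2]. The usual free energy corresponds to $q=0$.

Put $\psi_\mu(q):=\bar F_1(0,q)$. For $\nu\in\mathcal P(\operatorname{supp}\mu)$, put
$$g^\nu(q):=\sup_h\Big\{\psi_{e^h\mu}(q)+\int h\,\mathrm d\nu\Big\}.$$
In the notation of [CHI], this is $\operatorname{Ent}(\nu\mid\mu)+\varphi^\nu(q)$. Let $S_tg$ denote the viscosity solution at time $t$ of $\partial_tf=\int_0^1\xi(\partial_qf)$ with initial condition $g$. Then [CHI, Theorem 1.1] reads
$$F(t,q):=\lim_{N\to\infty}\bar F_N(t,q)=\min_\nu S_tg^\nu(q).\tag{1.1}$$

### The main results

An *order parameter of dimension $k$* is a continuous map $u:\mathcal P(\operatorname{supp}\mu)\to\mathbb R^k$. Examples are the magnetization, the self-overlap, and any list of moments. Fixing $u=z$ in place of the whole empirical measure gives the initial condition $g^{u,z}:=\min_{\nu:\,u(\nu)=z}g^\nu$. We call $u$ *sufficient at $(t,q)$* if
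$$F(t,q)=\inf_zS_tg^{u,z}(q),\tag{1.2}$$
where $z$ runs over the range of $u$. By comparison, the right side never exceeds the left side.

Formula (1.1) says that the identity map is sufficient. Since $\min_\nu g^\nu=\psi_\mu$, Mourrat's conjecture, in the form [CHI, Conjecture 1.2], says that a constant map is sufficient at $(t,0)$.

We bound the required dimension using two integers:

- $\kappa(\Delta)$ is the maximum, over partitions of $\{1,\dots,D\}$, of the total number of negative eigenvalues of the corresponding diagonal blocks of $\Delta$.
- $\tau(\Delta)$ is the least size of a set $E$ such that the principal submatrix $\Delta_{E^cE^c}$ is positive semidefinite.

Each of them vanishes if and only if $\Delta\succeq0$.

**Theorem 1.1.** *Suppose that $\Delta$ is not positive semidefinite, and let $\ell\ge1$. There exist $t>0$ and even probability measures $\mu_1,\dots,\mu_D$, each with $2\ell+2$ atoms, such that no order parameter of dimension less than $\kappa(\Delta)\ell$ is sufficient at $(t,0)$.*

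The order parameter may be nonlinear, and it may be chosen knowing $\mu$ and $t$.

**Theorem 1.2.** *Suppose that $\Delta_{E^cE^c}\succeq0$. For all finitely supported $\mu_1,\dots,\mu_D$, the family of marginals $u(\nu):=(\nu_d)_{d\in E}$ is sufficient at $(t,q)$ for every $t\ge0$ and every diagonal $q\in\mathcal Q_2$. Whenever $\mu_d$ is even, $\nu_d$ may be replaced by the law of $|\sigma_d|$ under $\nu$.*

Let $k_*(\Delta,\ell)$ be the least $k$ with the following property: for every $t\geq0$ and all even $\mu_1,\dots,\mu_D$ with at most $2\ell+2$ atoms each, some order parameter of dimension $k$ is sufficient at $(t,0)$.

**Corollary 1.3.** *We have $\kappa(\Delta)\ell\le k_*(\Delta,\ell)\le\tau(\Delta)\ell$. The bounds coincide if $D=2$, if the interaction graph is bipartite, or if $\Delta$ is the adjacency matrix of a perfect graph. In the last two cases, $\tau(\Delta)$ is the vertex cover number.*

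Thus $k_*=\ell$ for the bipartite model, and $k_*=\lfloor D/2\rfloor\ell$ for the deep Boltzmann machine with $D$ layers. If all finitely supported even laws are allowed, there is a dichotomy: convex interactions need no order parameter, and non-convex interactions need unboundedly many.

Dimension zero gives two consequences for Mourrat's conjecture. For every non-convex $\Delta$, it fails for some even four-valued spins. It holds for the bipartite model when one layer is centered Ising and the other has any finitely supported law.

In Theorem 1.1, the spin laws and the temperature depend on $\ell$. We do not determine $k_*$ for every $\Delta$; the five-cycle, for instance, has $\kappa=2$ and $\tau=3$.

### Background and related works

For convex models, the limit free energy is given by the Parisi formula [G, T, P2], which is the solution $S_t\psi_\mu$ [M1, CX, CM]. For non-convex models, Mourrat proved that $S_t\psi_\mu$ is a lower bound [M2, M3]. Chen, Issa and Mourrat proved equality for centered Ising spins [CIM], which is the case $\ell=0$ above. Ho proved that the limit exists in general [H], using ideas of Aronow and Lopatto [AL].

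Three recent works identify the limit by first imposing a constraint. Boursier and Mourrat fix the magnetizations of Ising spins in a field [BM]. Chen fixes the self-overlap of spherical vector spins [C]. Chen, Ho and Issa fix the empirical measure [CHI]. The first two constraints have bounded dimension, and one might hope for a constraint of this kind for general spins. Theorem 1.1 rules this out. Theorem 1.2 shows that some of the species constrained in [BM, CHI] can always be left free.

Our examples lead to finite-dimensional variational problems of the type found in non-hierarchical generalized random energy models [BKi]. The sources of individual techniques are indicated where they are used.

### Proof strategy and organization

For Theorem 1.1, we add $\ell$ pairs of rare, large values to each Ising species. Informally, each pair freezes at its own level of the cascade and adds one step to the overlap path. The steps interact directly through $\Delta$, and indirectly through the Ising spins.

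At a small time $t_0$ the direct interaction dominates, and it has at least $\kappa(\Delta)\ell$ negative directions. At a time $t$ close to the Ising critical point the indirect interaction dominates, and the total is positive definite. By the Borsuk–Ulam theorem, an order parameter of low dimension takes the same value at two measures that differ in a negative direction. The viscosity solution on that level set gains from averaging the two at time $t_0$. No single empirical measure achieves this gain at time $t$.

Section 2 contains the comparison arguments, and Section 3 the one-spin estimates. Section 4 combines them, and Section 5 proves Theorem 1.1. Section 6 proves Theorem 1.2 by a fixed point argument.

## 2. Comparison on diagonal paths

### 2.1. Conventions and quoted results

Multiplying the spins by $c$ and replacing $(t,q)$ by $(t/c^4,q/c^2)$ changes nothing. The results of [CHI], stated in the unit ball, therefore apply. Multiplying $\mu$ by a constant shifts both sides of (1.2) equally, so we allow finite measures.

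Let $\mathcal C\subset\mathcal Q_2$ be the cone of diagonal paths, viewed as $\mathbb R^D$-valued paths. We use the $L^2$ inner product and norm, and put
$$\mathsf H(p):=\langle p,\Delta p\rangle.$$
Let $\mathcal Q^K$ and $\mathcal C^K$ consist of the paths that are constant on the cells of the uniform $K$-cell grid. Let $\Pi$ be the orthogonal projection onto step functions on this grid.

A function $w$ on one of these cones is *increasing* if $w(q)\ge w(q')$ whenever $q-q'$ pairs nonnegatively with the whole cone. It is *admissible* if it is increasing and $L^1$-Lipschitz. Functions of $(t,q)$ are also required to be Lipschitz in $t$.

We use the following facts.

**(a)** The functions $\psi_\mu$ and $g^\nu$ are admissible, with Lipschitz constant $\max_{\operatorname{supp}\mu}|\sigma|^2$. The map $\nu\mapsto g^\nu(q)$ is convex and continuous, with minimum $\psi_\mu(q)$. Its value at $\nu$ depends only on the restriction of $\mu$ to $\operatorname{supp}\nu$. See [CHI, Lemmas 2.1–2.2 and Proposition 4.1].

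**(b)** For admissible $g$, we have $S_tg(q)=\lim_Kf^K(t,\Pi q)$. Here $f^K$ is the unique admissible viscosity solution in the interior of $\mathcal Q^K$ with initial condition $g$. Admissible sub- and supersolutions on $\mathcal Q^K$ obey the comparison principle. See [CX] and [CHI, Section 5.1 and Lemma 5.5]. The Lipschitz constants can be normalized by replacing $w$ with $w(t/\Lambda,\cdot)/\Lambda$.

**(c)** The quantity $S_tg^\nu(q)$ is continuous in $\nu$. It is the limit of the free energy restricted to configurations with empirical measure $\nu_N\to\nu$. See [CHI, Theorem 5.7 and Proposition 6.1].

**(d)** For convex admissible $g$, the Hopf formula holds [CX, Theorem 4.7(3)]:
$$S_tg(q)=\sup_{p\in\mathcal Q_\infty}\inf_{q'\in\mathcal Q_\infty}\Big\{g(q')+\langle p,q-q'\rangle+t\int_0^1\xi(p)\Big\}.$$

**Lemma 2.1.** *The restriction of $f^K$ to $\mathcal C^K$ is a viscosity solution of*
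$$\partial_tw=\mathsf H(\nabla w)\quad\text{in }(0,\infty)\times\operatorname{int}\mathcal C^K.\tag{2.1}$$
*Admissible sub- and supersolutions of (2.1) obey the comparison principle. In particular, $S_tg|_{\mathcal C}$ depends only on $g|_{\mathcal C}$.*

*Proof.* Interior points of $\mathcal C^K$ are interior to $\mathcal Q^K$. Suppose that the restriction of $f^K$, minus a test function $\phi$, has a strict local maximum at such a point. As $\Lambda\to\infty$, the functions
$$f^K(t,q)-\phi(t,\operatorname{diag}q)-\Lambda|q-\operatorname{diag}q|^2$$
have local maxima converging to that point. Since $\xi$ ignores off-diagonal entries, the subsolution inequality passes to the limit. Minima are treated in the same way.

Conversely, if $w$ is an admissible sub- or supersolution of (2.1), then $w(t,\operatorname{diag}q)$ is one on $\mathcal Q^K$. Comparison now follows from (b). ∎

### 2.2. Two barriers

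For $E\subset\{1,\dots,D\}$, let $p_E$ be the path $p$ with its coordinates outside $E$ set to zero.

**Lemma 2.2.** *Suppose that $\Delta_{E^cE^c}\succeq0$. Let $p\in\mathcal C$ be bounded, and let $g,\chi$ be admissible with $g(q)\ge\chi(q_{E^c})+\langle p_E,q\rangle$ on $\mathcal C$. Then, on $\mathcal C$,*
$$S_tg(q)\ge\chi\big((q+2t\Delta p)_{E^c}\big)+\langle p_E,q\rangle+t\mathsf H(p_E)-t\mathsf H(p_{E^c}).$$
*In particular, $g\ge c+\langle p,\cdot\rangle$ on $\mathcal C$ implies $S_tg\ge c+\langle p,\cdot\rangle+t\mathsf H(p)$ on $\mathcal C$.*

*Proof.* Work on $\mathcal C^K$, with $p$ replaced by $\Pi p$. The right side is admissible. It is affine in $q_E$, and affine along the space-time direction $(1,-2(\Delta p)_{E^c})$. A test function $\phi$ touching it at an interior point therefore has a gradient $P$ with $P_E=p_E$, and
$$\partial_t\phi=2\langle P_{E^c},\Delta p\rangle+\mathsf H(p_E)-\mathsf H(p_{E^c})=\mathsf H(P)-\mathsf H\big((P-p)_{E^c}\big)\le\mathsf H(P).$$
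Apply Lemma 2.1 and let $K\to\infty$. The last assertion is the case $E^c=\emptyset$. ∎

Put $t_c:=1/(4\|\Delta\|_{\rm op})$. For $0\le t<t_c$, define
$$R_t:=(\mathrm{Id}-4t\Delta)^{-1}=\sum_{n\ge0}(4t\Delta)^n,\qquad M_t:=t\Delta R_t=\tfrac14(R_t-\mathrm{Id}).$$
Then $\partial_tM_t=R_t\Delta R_t$. By connectedness, all entries of $M_t-M_{t_0}$ are positive when $t_0<t$.

**Lemma 2.3.** *Let $0\le t_0<t_1<t_c$. For $m\in(0,1]^n$, put $y_m:=\sum_jv_j\mathbf 1_{[m_j,1)}\mathbf e_{d_j}$, where $v_j>0$ and the species $d_j$ are fixed. Let $J$ be continuous and strictly concave on $(0,1]^n$, with $J(m)\to-\infty$ as $\min_jm_j\to0$. Define*
$$V(t,q):=\langle q,R_tq\rangle+\max_m\big\{\langle y_m,R_tq\rangle+\langle y_m,(M_t-M_{t_0})y_m\rangle+J(m)\big\}.$$
*If $w$ is an admissible subsolution of (2.1) with $w(t_0,\cdot)\le V(t_0,\cdot)$, then $w\le V+C/K$ on $[t_0,t_1]\times\mathcal C^K$. The constant $C$ depends only on $\Delta$, $t_1$ and $\sum_jv_j$.*

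*Proof.* The first term inside the maximum is concave in $m$, because $R_tq$ is an increasing path. The second is a nonnegative combination of the concave functions $1-m_i\vee m_j$. The maximizer is therefore unique and continuous in $(t,q)$.

By the envelope theorem, $V$ is $C^1$ in the interior of $[t_0,t_1]\times\mathcal C^K$. At the maximizing $m$, we have
$$\nabla V=\Pi p,\qquad\partial_tV=\mathsf H(p)\ge0,\qquad\text{where }p:=R_t(2q+y_m)\in\mathcal C.$$
Since $p-\Pi p=R_t(y_m-\Pi y_m)$, we also have
$$|\mathsf H(p)-\mathsf H(\Pi p)|=|\mathsf H(p-\Pi p)|\le C_0/K.$$

Suppose that $U:=w-V-C_0(t-t_0)/K$ is positive somewhere. It is bounded above, because $w$ is Lipschitz in $t$ and $V$ is nondecreasing in $t$. Put $\chi(q):=1+\langle\mathbf 1,q\rangle$. As in [CHI, Appendix A], let $\beta(q)$ be the sum of the reciprocals of the increments of the coordinates of $q$, starting from $0$. It blows up at the boundary, and $\langle\nabla\beta,a\rangle\le0$ for $a\in\mathcal C^K$.

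Given $\Lambda>0$, take $\eta\le e^{-\Lambda t_1}$ small and positive. Then
$$U-\eta\big(e^{\Lambda t}\chi+\beta+(t_1-t)^{-1}\big)$$
has a positive maximum at an interior point. There, put $p'':=\Pi p+\eta e^{\Lambda t}\mathbf 1$. The test gradient is $p':=p''+\eta\nabla\beta$, and it lies in $\mathcal C^K$ because $w$ is increasing. Hence
$$\mathsf H(p')-\mathsf H(p'')=\eta\langle\nabla\beta,\Delta(p'+p'')\rangle\le0.$$
The subsolution inequality and the bound $|p|_{L^1}\le C\chi$ give
$$\mathsf H(p)+C_0/K+\Lambda\eta e^{\Lambda t}\chi\le\mathsf H(p'')\le\mathsf H(\Pi p)+C_1\eta e^{\Lambda t}\chi,$$
with $C_1$ independent of $\Lambda$ and $\eta$. This is impossible for $\Lambda>C_1$. ∎

## 3. Estimates for a single spin

By $L^1$ continuity, it suffices to prove the estimates of this section for step paths. Let $q\in\mathcal C$ equal $q_l$ on $[s_l,s_{l+1})$, where $0=s_0<\dots<s_{n+1}=1$, and put $q_{-1}:=0$. Let $\mathsf N$ be the law of independent centered Gaussians $Z_l$ with covariances $2(q_l-q_{l-1})$, and put $Y:=\sum_lZ_l$.

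The cascade recursion [P1, Chapter 2] states that $\psi_\mu(q)=-T_0\cdots T_n\Theta_\mu(0)$, where
$$\Theta_\mu(y):=\log\int e^{\sigma\cdot y-q(1)\cdot\sigma\sigma^\intercal}\mu(\mathrm d\sigma),\qquad T_l\Theta(y):=\frac1{s_l}\log\mathbb Ee^{s_l\Theta(y+Z_l)}.$$
The operator $T_0$ is the plain expectation.

### 3.1. An entropy representation

Put $P^*:=e^{\sigma\cdot Y-q(1)\cdot\sigma\sigma^\intercal}\mu\otimes\mathsf N$. Its first marginal is $\mu$. For a law $P$ of $(\sigma,Z)$, let $\mathcal D_P(s)$ be the relative entropy of the law of $(Z_l)_{s_l\le s}$ with respect to its law under $\mathsf N$. For $m\in[0,1)$, define
$$\mathcal I_m(P):=\operatorname{Ent}(P\mid P^*)+\int_m^1\mathcal D_P(s)\frac{\mathrm ds}{s^2}.$$
We write $g_d^{\nu_d}$ for the function $g$ associated with the scalar measure $\mu_d$.

**Lemma 3.1.** *We have $\min_P\mathcal I_m(P)=\psi_\mu(q\mathbf 1_{[m,1)})$. If $\nu$ has full support, then $g^\nu(q)=\inf\{\mathcal I_0(P):\sigma\sim\nu\text{ under }P\}$. For every $\nu$ and every $q\in\mathcal C$,*
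$$g^\nu(q)\ge\sum_dg_d^{\nu_d}(q_d),\quad\text{with equality if $\nu$ is a product measure.}\tag{3.1}$$

*Proof.* Minimizing $\mathcal I_m$ over the conditional law of $\sigma$ given $Z$ leaves
$$\sum_l\frac{\mathcal D_P(s_l)-\mathcal D_P(s_{l-1})}{s_l\vee m}-\mathbb E_P\Theta_\mu(Y),$$
with the conventions $\mathcal D_P(s_{-1})=0$ and $0/0=0$. The numerators are conditional relative entropies. Applying the Gibbs variational principle for $l=n,\dots,0$ gives the recursion with exponents $s_l\vee m$. This is the recursion for $q\mathbf 1_{[m,1)}$.

Let $\tilde g(\nu)$ be the infimum in the statement. It is finite and convex in $\nu$. The first assertion gives $\psi_{e^h\mu}(q)=\inf_\nu\{\tilde g(\nu)-\int h\,\mathrm d\nu\}$. Thus $\nu\mapsto g^\nu(q)$ is the biconjugate of $\tilde g$, and the two agree in the relative interior of the simplex.

The inequality in (3.1) follows by taking $h(\sigma)=\sum_dh_d(\sigma_d)$. For product $\nu$, the reverse inequality follows by taking a product law $P$ and using continuity in $\nu$. ∎

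### 3.2. Perturbations of the Ising law

In this subsection spins and paths are scalar. Put $\pi_x:=\frac12(\delta_x+\delta_{-x})$ and $\psi_\circ:=\psi_{\pi_1}$. The function $\psi_\circ$ is convex [CIM, Proposition 2.2]. Its derivative is a nonnegative increasing path [CHI, Lemma 2.1].

**Lemma 3.2.** *We have $\psi_\circ(q)\le|q|^2$. Moreover, $|\partial_q\psi_\circ(q)-2q|_{L^\infty}\le C|q|_{L^\infty}^2$, and hence $\psi_\circ(q)=|q|^2+O(|q|^3_{L^\infty})$.*

*Proof.* The limit free energy of the Sherrington–Kirkpatrick model is $\sup_q\{\psi_\circ(q)-|q|^2/(4t)\}$ [T, M1]. It vanishes for $t\le1/4$ [ALR]. This gives the first claim.

For the second, consider the function of $r\in[0,1]$ given by
$$\langle\zeta,\partial_q\psi_\circ(rq)\rangle=\mathbb E\langle\zeta(\alpha\wedge\alpha')\sigma\sigma'\rangle.$$
It vanishes at $r=0$. Gaussian integration by parts shows that its derivative at $0$ is $2\langle\zeta,q\rangle$. It also bounds the second derivative by $C|q|^2_{L^\infty}\mathbb E\langle|\zeta(\alpha\wedge\alpha')|\rangle$. The last expectation equals $|\zeta|_{L^1}$, because $\alpha\wedge\alpha'$ remains uniform [CM, Proposition 4.8]. ∎

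**Lemma 3.3.** *Let $\mu=\pi_1+\sum_{j\ge1}w_j\delta_{x_j}$, with distinct $x_j\ne\pm1$. Let $0<s_*\le m_j<1$ and $\theta\in(0,1)$. For any $\nu$, put $r_j:=\nu(\{x_j\})$ and $r_0:=\nu(\{\pm1\})$. Then, with $C=C(\theta,s_*)$,*
$$g^\nu(q)\ge(1-\theta)r_0\,\psi_\circ(q\mathbf 1_{[s_*,1)})+\sum_{j\ge1}r_j\Big(x_j^2\int_{m_j}^1q+\frac{\log r_j}{m_j}-\log w_j-C\Big).$$

*Proof.* Put $\phi(a):=a\log a-a+1\geq0$. We first check that, for $a,b\ge0$,
$$\phi(a+b)\ge(1-\theta)\phi(a)+b\log_+b-C_\theta b.\tag{3.2}$$
We have $\phi(a+b)-\phi(a)=\int_0^b\log(a+c)\,\mathrm dc$. If $a\ge1/2$, the integrand is at least $\log_+c-\log2$, which gives (3.2). If $a<1/2$, the integral is at least $b\log b-b$. We then use $b\log_+(1/b)\le\theta\phi(1/2)+C_\theta b$ and $\phi(1/2)\le\phi(a)$.

By continuity, assume that $\nu$ has full support. Let $P$ have first marginal $\nu$. Write $P=\sum_{j\ge0}r_jP^j$ according to whether $\sigma=\pm1$ or $\sigma=x_j$. With $w_0:=1$, we have
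$$\operatorname{Ent}(P\mid P^*)=\sum_{j\ge0}r_j\big(\mathcal E_j+\log(r_j/w_j)\big).\tag{3.3}$$
Here $\mathcal E_j\ge0$ is the corresponding relative entropy of $P^j$, for the reference measure $\pi_1$ or $\delta_{x_j}$.

Let $f_j$ be the density of $(Z_l)_{s_l\le s}$ under $P^j$ with respect to $\mathsf N$. Apply (3.2) with $a=r_0f_0$ and $b=\sum_{j\ge1}r_jf_j$. The function $b\log_+b$ is nonnegative and superadditive, and $\int\phi(r_0f_0)\,\mathrm d\mathsf N\ge r_0\mathcal D_{P^0}(s)$. Therefore
$$\mathcal D_P(s)\ge(1-\theta)r_0\mathcal D_{P^0}(s)+\sum_{j\geq1:\,m_j\le s}r_j\big(\mathcal D_{P^j}(s)+\log r_j\big)-C_\theta(1-r_0).$$
Integrate against $s^{-2}\mathrm ds$ over $[s_*,1]$, add (3.3), and use $r_0\log r_0\ge r_0-1$. Finally, apply the first assertion of Lemma 3.1 to each $P^j$, noting that $\psi_{\delta_x}(q)=x^2\int_0^1q$. ∎

**Lemma 3.4.** *Let $\mu=\pi_1+w\pi_x$ and $\nu=(1-r)\pi_1+r\pi_x$, with $x>1$ and $0<r<1/2$. Let $z>0$ be exceeded by a standard Gaussian with probability $r$, and put $\Lambda:=\frac12z^2(1-1/x)^2$. Then*
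$$g^\nu(q)\le\psi_\circ(q)+r\max_{0<m\le1}\Big\{x^2\int_m^1q-\frac\Lambda m+\log\frac2w\Big\}.$$

*Proof.* By concavity in $h$ and reflection symmetry, the supremum defining $g^\nu$ may be restricted to even $h$. Thus
$$g^\nu(q)=\sup_{w'>0}\{\psi_{\mu'}(q)+r\log(w'/w)\},\qquad\text{where }\mu':=\pi_1+w'\pi_x.$$

Let $m$ be the maximizer in the statement, and put $q_*:=\Lambda/(mx)^2$. Optimality gives $q(m-)\le q_*$, and also $q_*\le q(m)$ if $m<1$. If $m=1$, append to the recursion a step with exponent $1$ that raises $q(1)$ to $q_*$. This leaves its value unchanged.

A Gaussian step can be split into two steps with the same exponent. We may therefore write $T_0\cdots T_n=T^-T^+$, where $T^-$ has total variance $2q_*$.

Put $c:=x^2(mq_*+\int_m^1q)$. Summation by parts shows that $T^+$ maps $\pm xy-x^2q(1)$ to $\pm xy-c$. By Jensen's inequality, $\Theta_0:=T^+\Theta_{\pi_1}$ satisfies $\Theta_0(y)\le|y|$. Monotonicity of $T^+$ now gives
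$$T^+\Theta_{\mu'}(y)\ge\max\big\{\Theta_0(y),\ \log(w'/2)+x|y|-c\big\}\ge\Theta_0(y)+\Theta_1(y),$$
where $\Theta_1(y):=\big(\log(w'/2)+(x-1)|y|-c\big)_+$.

Both $\Theta_0$ and $\Theta_1$ are even and convex, and each $T_l$ preserves this class; compare [P3]. Such functions increase with $|y|$. Chebyshev's association inequality for $|y+Z_l|$ thus shows that $T_l$ is superadditive on the class. Using Jensen's inequality again, with $Z$ standard Gaussian, we get
$$-\psi_{\mu'}(q)\ge-\psi_\circ(q)+\mathbb E\Theta_1(\sqrt{2q_*}Z)\ge-\psi_\circ(q)+r\big(\log(w'/2)+(x-1)\sqrt{2q_*}\,z-c\big).$$
Since $(x-1)\sqrt{2q_*}\,z=2\Lambda/m$ and $x^2mq_*=\Lambda/m$, the claim follows. ∎

## 4. Ising spins with rare large values

Let $I:=\{1,\dots,D\}\times\{1,\dots,\ell\}$, and let $d(i)$ be the first coordinate of $i\in I$. Fix $0<t_0<t<t_c$. Fix also numbers $\gamma_i\in\mathbb R$ and $b_i>0$, with the $b_i$ distinct within each species.

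For small $\varepsilon>0$, put
$$L:=\log\frac1\varepsilon,\qquad\lambda:=\sqrt{\varepsilon L},\qquad x_i:=\sqrt{\frac L{b_i\lambda}},\qquad\mu_d:=\pi_1+\sum_{i:\,d(i)=d}\varepsilon^{\gamma_i}\pi_{x_i}.\tag{4.1}$$
All asymptotics in this section are as $\varepsilon\to0$. To any $\nu$ we associate the vector $v\in\mathbb R_+^I$ defined by
$$\nu_{d(i)}(\{\pm x_i\})=\varepsilon b_iv_i.$$
Conversely, for fixed $v$ and small $\varepsilon$, let $\nu^v$ be the product of even measures with these masses. For $m\in(0,1]^I$, define
$$y(v,m):=\sum_iv_i\mathbf 1_{[m_i,1)}\mathbf e_{d(i)},\qquad J(v,m):=\sum_ib_iv_i\Big(\gamma_i-\frac1{m_i}\Big),$$
$$\Gamma(v,m):=\langle y(v,m),M_ty(v,m)\rangle+J(v,m).$$

**Proposition 4.1.** *For each fixed $m\in(0,1)^I$, we have $\lambda^{-2}F(t,0)\ge\min_{v\ge0}\Gamma(v,m)-o(1)$.*

*Proof.* By (1.1), it suffices to bound $S_tg^\nu(0)$ from below, uniformly in $\nu$. Let $v$ be associated with $\nu$. Put $y:=y(v,m)$ and $s_*:=\min_im_i$.

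*Step 1: Affine minorants.* Apply (3.1) and Lemma 3.3, assigning the level $m_i$ to both atoms $\pm x_i$. Let $\theta\to0$ slowly enough that $C(\theta,s_*)=o(L)$. Put $c_d:=(1-\theta)\nu_d(\{\pm1\})$. Since $r\log r\ge-rL-\varepsilon$, we obtain, uniformly in $q\in\mathcal C$,
$$\lambda^{-2}g^\nu(\lambda q)\ge\sum_dc_d\lambda^{-2}\psi_\circ(\lambda q_d\mathbf 1_{[s_*,1)})+\langle y,q\rangle+J(v,m)-o(1)(1+|v|).$$

Let $a\in\mathcal C$ be bounded and vanish on $[0,s_*)$. Bound $\psi_\circ$ below by its tangent at $\lambda a_d$. Lemmas 3.2 and 2.2 then give
$$\lambda^{-2}S_tg^\nu(0)\ge t\mathsf H(p)-|a|^2+J(v,m)-o(1)(1+|v|),\tag{4.2}$$
where $p\in\mathcal C$ has coordinates
$$p_d:=y_d+c_d\lambda^{-1}\partial_q\psi_\circ(\lambda a_d)\mathbf 1_{[s_*,1)}=y_d+2c_da_d+O(\lambda).$$
The errors are uniform when $|a|_{L^\infty}$ stays bounded.

*Step 2: Large $v$.* Take $a_d=B\mathbf 1_{[s_*,1)}$ for all $d$. For each $d$, either $\nu_d(\{\pm1\})\ge1/2$ or $\sum_{d(i)=d}v_i\ge c/\varepsilon$. In both cases $p_d\ge B/2$ on $[\max_im_i,1)$ for small $\varepsilon$.

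No row of $\Delta$ vanishes, so $\mathsf H(p)\ge\langle y,\Delta p\rangle\ge cB|v|$, with $c>0$ independent of $B$. Also $J(v,m)\ge-C|v|$. For a large fixed $B$, the right side of (4.2) is therefore at least $|v|-DB^2-1$. This proves the bound when $|v|$ exceeds a suitable constant.

*Step 3: Bounded $v$.* Here $c_d\to1$ uniformly. Take $a=2M_ty$, so that $p=R_ty+o(1)$. Then
$$t\mathsf H(R_ty)-|a|^2=\langle y,M_t(R_t-4M_t)y\rangle=\langle y,M_ty\rangle.$$
Hence the right side of (4.2) is $\Gamma(v,m)-o(1)$. ∎

Given $v^\pm$ and $m^\pm$, put $y^\pm:=y(v^\pm,m^\pm)$ and $\bar y:=\frac12(y^++y^-)$. Define
$$\Xi:=\langle\bar y,(M_t-M_{t_0})\bar y\rangle+\frac12\sum_\pm\big(\langle y^\pm,M_{t_0}y^\pm\rangle+J(v^\pm,m^\pm)\big).\tag{4.3}$$

**Proposition 4.2.** *Uniformly for $v^\pm$ in a compact subset of $(0,\infty)^I$, we have*
$$\lambda^{-2}S_t\big(g^{\nu^{v^+}}\wedge g^{\nu^{v^-}}\big)(0)\le\max_{m^+,m^-}\Xi+o(1).$$

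*Proof.* Fix $\eta\in(0,1)$. Let $J_\eta$ and $\Xi_\eta$ be obtained by replacing each $1/m_i$ with $(1-\eta)/m_i$.

The marginal $\nu^v_d$ is the average, over the $\ell$ indices $i$ of species $d$, of the measures $(1-r_i)\pi_1+r_i\pi_{x_i}$ with $r_i:=\ell\varepsilon b_iv_i$. Lemma 3.4 applies to each of these with $\Lambda=(1+o(1))L$. By convexity in $\nu$, (3.1) and Lemma 3.2, for small $\varepsilon$ and all $q\in\mathcal C$,
$$\lambda^{-2}g^{\nu^v}(\lambda q)\le|q|^2+\max_m\big\{\langle y(v,m),q\rangle+J_\eta(v,m)\big\}.$$

Let $f^K$ approximate the solution in the statement. Since $\mathsf H$ is quadratic, $w(s,q):=\lambda^{-2}f^K(s,\lambda q)$ solves (2.1). Apply Lemma 2.3 on $[0,t_0]$, once for each sign, and average the two bounds. This gives
$$w(t_0,q)\le\langle q,R_{t_0}q\rangle+\max_{m^+,m^-}\Big\{\langle\bar y,R_{t_0}q\rangle+\frac12\sum_\pm\big(\langle y^\pm,M_{t_0}y^\pm\rangle+J_\eta(v^\pm,m^\pm)\big)\Big\}+\frac CK.$$

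The path $\bar y$ is a sum of $2|I|$ steps, and the sum over signs is strictly concave in $(m^+,m^-)$. Lemma 2.3 therefore applies again on $[t_0,t]$. It yields $w(t,0)\le\max\Xi_\eta+C/K$. Let $K\to\infty$.

Finally, for $\eta\le1/2$ the maximizers of $\Xi_\eta$ stay uniformly away from zero. Hence $\max\Xi_\eta\to\max\Xi$ uniformly as $\eta\to0$. ∎

## 5. The lower bound on the dimension

Given levels $m^0\in(0,1)^I$ and a symmetric $D\times D$ matrix $A$, define the $I\times I$ matrix
$$\mathcal G[A]_{ij}:=A_{d(i)d(j)}(1-m^0_i\vee m^0_j).$$
Thus $v\cdot\mathcal G[A]v=\langle y(v,m^0),Ay(v,m^0)\rangle$.

**Lemma 5.1.** *There are distinct levels $m_i^0$ and times $0<t_0<t<t_c$ such that $\mathcal G[M_t]$ is positive definite and $\mathcal G[M_{t_0}]$ has at least $\kappa(\Delta)\ell$ negative eigenvalues.*

*Proof.* Take a partition attaining $\kappa(\Delta)$. List the sets $B\times\{j\}$, where $B$ is a block and $j\le\ell$, as $I_1,I_2,\dots$. For $\beta\in(0,1)$, put $m_i^0:=1-\beta^{2r}$ when $i\in I_r$.

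Then $\mathcal G[\Delta]$ is congruent to the matrix with entries $\Delta_{d(i)d(j)}\beta^{|r-r'|}$ for $i\in I_r$ and $j\in I_{r'}$. As $\beta\to0$, this tends to a block diagonal matrix with $\kappa(\Delta)\ell$ negative eigenvalues. Fix a small $\beta$, and perturb the levels slightly to make them distinct. Since $M_{t_0}/t_0\to\Delta$ as $t_0\to0$, every small $t_0$ has the required property.

By the Perron–Frobenius theorem, $(1-t/t_c)M_t\to\frac14ee^\intercal$ as $t\uparrow t_c$, where the vector $e$ has positive entries. The matrix $(1-m_i^0\vee m_j^0)_{ij}$ is the covariance of a Brownian motion at distinct positive times. Hence $\mathcal G[ee^\intercal]$ is positive definite, and so is $\mathcal G[M_t]$ for $t$ close to $t_c$. ∎

*Proof of Theorem 1.1.* Take $m^0,t_0,t$ from Lemma 5.1, and order $I$ by increasing level. Write $M_{ij}:=(M_t)_{d(i)d(j)}$ and $M^0_{ij}:=(M_{t_0})_{d(i)d(j)}$.

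*Step 1: Choice of the spin laws.* Define
$$A_i:=M_{ii}+2\sum_{j<i}M_{ij},\qquad b_i:=(m_i^0)^2A_i,\qquad\gamma_i:=\frac1{m_i^0}-\frac2{b_i}\big(\mathcal G[M_t]\mathbf 1\big)_i.$$
The $b_i$ increase strictly within each species. Thus (4.1) defines even measures with $2\ell+2$ atoms. With $\Gamma_*:=\Gamma(\mathbf 1,m^0)$, the choice of $\gamma_i$ gives
$$\Gamma(v,m^0)=\Gamma_*+(v-\mathbf 1)\cdot\mathcal G[M_t](v-\mathbf 1)\ge\Gamma_*.$$
By Proposition 4.1,
$$\lambda^{-2}F(t,0)\ge\Gamma_*-o(1).\tag{5.1}$$

*Step 2: Antipodal pairs.* Let $\mathbb S$ be the unit sphere of a subspace of dimension $\kappa(\Delta)\ell$ on which $\mathcal G[M_{t_0}]$ is negative definite. For $\omega\in\mathbb S$ and small $\rho>0$, put $v^\pm:=\mathbf 1\pm\rho\omega$. We claim that, uniformly in $\omega$,
$$\max_{m^+,m^-}\Xi\le\Gamma_*+\rho^2\,\omega\cdot\mathcal G[M_{t_0}]\omega+O(\rho^4).\tag{5.2}$$

The quadratic part of (4.3) is a nonnegative combination of the terms $1-m_i^a\vee m_j^{a'}$, where $a,a'$ are signs. When $j<i$, bound this term by $1-m_i^a$. The term $1-m_i^+\vee m_i^-$ has coefficient $\frac12(M_{ii}-M^0_{ii})v_i^+v_i^-$. Bound it by
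$$\theta_i(1-m_i^+)+(1-\theta_i)(1-m_i^-),$$
with $\theta_i\in[0,1]$ to be chosen.

The quadratic part is then at most $\sum_{i,\pm}B_i^\pm(1-m_i^\pm)$, for coefficients that do not depend on $m^\pm$ and satisfy
$$B_i:=B_i^++B_i^-=A_i+\rho^2\Big(M^0_{ii}\omega_i^2+2\sum_{j<i}M^0_{ij}\omega_i\omega_j\Big).$$
At $\rho=0$ we have $B_i^+=\frac12A_i+\frac12(M_{ii}-M_{ii}^0)(\theta_i-\frac12)$, and $M_{ii}>M^0_{ii}$. For small $\rho$, we can therefore choose $\theta_i$ so that $B_i^\pm=\frac12v_i^\pm B_i$. It follows that
$$\Xi\le\sum_{i,\pm}\frac{v_i^\pm}2\Big(B_i(1-m_i^\pm)-\frac{b_i}{m_i^\pm}+b_i\gamma_i\Big)\le\sum_i\big(B_i-2\sqrt{b_iB_i}+b_i\gamma_i\big).$$
At $B=A$, the last sum equals $\Gamma_*$, and its derivative in $B_i$ is $1-m_i^0$. Moreover,
$$\sum_i(B_i-A_i)(1-m_i^0)=\rho^2\omega\cdot\mathcal G[M_{t_0}]\omega.$$
Taylor's formula gives (5.2).

*Step 3: Conclusion.* Fix $\rho$ so small that the right side of (5.2) is at most $\Gamma_*-c$ on $\mathbb S$, for some $c>0$. Write $\nu_\omega:=\nu^{\mathbf 1+\rho\omega}$. By Proposition 4.2 and (5.1), we can fix $\varepsilon$ such that
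$$S_t\big(g^{\nu_\omega}\wedge g^{\nu_{-\omega}}\big)(0)\le F(t,0)-c\lambda^2/2\qquad\text{for all }\omega\in\mathbb S.$$
Normalize the $\mu_d$ to probability measures, which preserves this inequality.

Let $u$ have dimension $k<\kappa(\Delta)\ell$. The Borsuk–Ulam theorem gives $\omega\in\mathbb S$ with $u(\nu_\omega)=u(\nu_{-\omega})=:z$. Then $g^{u,z}\le g^{\nu_\omega}\wedge g^{\nu_{-\omega}}$, and comparison yields $S_tg^{u,z}(0)<F(t,0)$. ∎

## 6. The upper bound on the dimension

### 6.1. Convexity of the constrained initial condition

We need convexity of $g^\nu$ for scalar spins. For two-valued spins, this is proved in [CIM, BM]. For larger alphabets, we use the $L^2$ method associated with the inequalities of Hörmander and Brascamp–Lieb. Up to sign and a function of the spin, the observable $W$ below is the one used in [AL].

**Lemma 6.1.** *Let $\nu$ be a probability measure with full support on a finite set $\Sigma$. For a centered Gaussian vector $(G_\sigma)_{\sigma\in\Sigma}$ with covariance $C$, put*
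$$\mathcal F(C):=\min_{h\in\mathbb R^\Sigma}\Big\{\mathbb E\log\sum_\sigma e^{G_\sigma+h_\sigma}-\nu\cdot h\Big\}.$$
*Then $\mathcal F$ is concave.*

*Proof.* The minimum exists by coercivity modulo constants, and $\mathcal F$ is continuous. Fix $C\succ0$ and a line through $C$. It suffices to touch $\mathcal F$ from above at $C$, along this line, by a smooth function with nonpositive second derivative there.

*Step 1: The second derivative.* Identify $\sigma$ with the vector $C^{1/2}\mathbf e_\sigma$, so that $G_\sigma=\sigma\cdot z$ with $z$ standard Gaussian. Write the line as $C^{1/2}(\mathrm{Id}+rA)C^{1/2}$, with $A$ symmetric.

Let $h$ be optimal at $C$. Let $\langle\cdot\rangle$ be the Gibbs average given $z$, with replicas indicated by superscripts. Put
$$\bar\sigma:=\sigma-\langle\sigma\rangle,\qquad W:=\tfrac12\bar\sigma\cdot A\bar\sigma,\qquad T:=\mathbb E\langle(\bar\sigma^1\cdot A\bar\sigma^2)^2\rangle.$$
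Use $h+rh'$ as a trial vector. Differentiation in $r$ acts on the logarithm as $\frac12A\cdot\nabla_z^2+h'\cdot\nabla_h$. Expanding the resulting cumulants shows that the second derivative at $r=0$ is
$$\mathbb E\big\langle(W+h'-\langle W+h'\rangle)^2\big\rangle-T/2.$$

Let $\varrho(\sigma,z)$ be the joint density. Let $\mathcal N\subset L^2(\varrho)$ be the closed subspace of sums of a function of $\sigma$ and a function of $z$. Minimizing over $h'$, we see that it suffices to prove
$$\operatorname{dist}(W,\mathcal N)^2\le T/2.\tag{6.1}$$

*Step 2: Test functions.* For smooth compactly supported $\chi(\sigma,z)$, put
$$X:=\nabla\chi-\langle\nabla\chi\rangle,\qquad\partial^*X:=-\varrho^{-1}\operatorname{div}(\varrho X).$$
The Hessian of $-\log\varrho$ is $\mathrm{Id}+\langle\bar\sigma\bar\sigma^\intercal\rangle$. Integration by parts therefore gives
$$\|\partial^*X\|^2=\mathbb E\big\langle|X|^2+(X^1\cdot\bar\sigma^2)^2+\operatorname{tr}((\nabla X)^2)\big\rangle.$$
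The matrix $\nabla X-\langle\nabla X\rangle$ is symmetric. Differentiating $\langle X\rangle=0$ gives $\langle\nabla X\rangle=-\langle X\bar\sigma^\intercal\rangle$. Hence
$$\langle\operatorname{tr}((\nabla X)^2)\rangle\ge\operatorname{tr}(\langle\nabla X\rangle^2)=\langle(X^1\cdot\bar\sigma^2)(X^2\cdot\bar\sigma^1)\rangle.$$
With $U:=X^1\cdot\bar\sigma^2+X^2\cdot\bar\sigma^1$, we obtain $\|\partial^*X\|^2\ge\frac12\mathbb E\langle U^2\rangle$.

On the other hand, $\nabla W=-\langle\bar\sigma\bar\sigma^\intercal\rangle A\bar\sigma$. Symmetrizing in the replicas and applying Cauchy–Schwarz gives
$$|\mathbb E\langle W\partial^*X\rangle|=\tfrac12\big|\mathbb E\langle U\,\bar\sigma^1\cdot A\bar\sigma^2\rangle\big|\le\sqrt{T/2}\,\|\partial^*X\|.$$
This proves (6.1) if the linear space of functions $\partial^*X$ is dense in $\mathcal N^\perp$.

*Step 3: Density.* These functions lie in $\mathcal N^\perp$ because $\langle X\rangle=0$. Let $f\in L^2(\varrho)$ be orthogonal to all of them. We must show that $f\in\mathcal N$, and we may assume $\langle f\rangle=0$.

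In the sense of distributions, $\sum_{\sigma'}\operatorname{div}(a_{\sigma\sigma'}\nabla f_{\sigma'})=0$ for every $\sigma$. Here $a(z)$ is the Gaussian density times the Gibbs covariance matrix of the indicators of the points of $\Sigma$. It is smooth and positive semidefinite, and its kernel consists of the constant vectors. The differences $f_\sigma-f_{\sigma_0}$ thus solve an elliptic system with smooth coefficients. They are smooth, and hence so is $f$.

Testing with $\chi=\zeta(z)^2f$, for a cutoff $\zeta$, gives
$$\mathbb E\big\langle\zeta^2|\nabla f-\langle\nabla f\rangle|^2\big\rangle\le4\,\mathbb E\langle|\nabla\zeta|^2f^2\rangle.$$
Let $\zeta\uparrow1$ with $|\nabla\zeta|_\infty\to0$. Then $\nabla f$ does not depend on $\sigma$, so $f\in\mathcal N$. ∎

**Lemma 6.2.** *For scalar spins with finite support, $q\mapsto g^\nu(q)$ is convex.*

*Proof.* By (a), we may assume that $\nu$ has full support. We may also restrict to step paths with fixed jump points $0<s_1<\dots<s_n<1$.

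Replace the cascade by the random probability measure on $\{1,\dots,M\}^n$ with weights proportional to
$$\exp\Big(\sqrt{2\log M}\sum_{l=1}^nz_{\alpha|l}/s_l\Big),$$
where independent standard Gaussians $z$ are attached to the vertices of the tree. Denote the resulting functions by $\psi^M$ and $g^{\nu,M}$.

This measure is the low-temperature Gibbs measure of a generalized random energy model. As $M\to\infty$, its overlap array converges in law to that of the cascade with parameters $s_1,\dots,s_n$ [BKu]. Truncation and polynomial approximation of the logarithm, as in [P1, Theorem 1.3], give $\psi^M_{e^h\mu}(q)\to\psi_{e^h\mu}(q)$.

These functions are $1$-Lipschitz in $h$ for the supremum norm. By Jensen's inequality, they lie within $q(1)\max\sigma^2$ of $-\log\int e^h\,\mathrm d\mu$. The suprema over $h$ may thus be taken over a common compact set, and $g^{\nu,M}(q)\to g^\nu(q)$.

Now apply Lemma 6.1 to the pairs $(\sigma,\alpha)$, with the product of $\nu$ and the uniform law. By convexity in $h$ and the symmetry of the tree, $h$ may be taken independent of $\alpha$. Hence $g^{\nu,M}(q)$ equals $-\mathcal F(C(q))$ plus an affine function of $q$, where the covariance $C(q)$ is affine in $q$. It is therefore convex, and so is its limit. ∎

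### 6.2. A fixed point argument

*Proof of Theorem 1.2.* Fix $z$ in the range of $u$. For $d\in E$, let $\nu_d$ be the marginal prescribed by $z$. If only the law of $|\sigma_d|$ is prescribed, let $\nu_d$ be the even measure with that law. By (3.1), (a) and reflection symmetry, we have on $\mathcal C$
$$g^{u,z}(q)\ge\sum_{d\notin E}\psi_{\mu_d}(q_d)+\sum_{d\in E}g_d^{\nu_d}(q_d).\tag{6.2}$$
We must show that $S_tg^{u,z}(q)\ge F(t,q)$. By continuity, assume that $q$ is bounded and that $s\mapsto q(s)-\eta(1+s)\mathbf 1$ belongs to $\mathcal C$ for some $\eta>0$.

*Step 1: The Hopf maximizer.* Complete $(\nu_d)_{d\in E}$ to a product measure $\nu$ in any way. Let $g_d^*$ be the convex conjugate of $g_d^{\nu_d}$ over bounded nonnegative increasing paths. On $\mathcal C$, we have
$$S_tg^\nu(q)=\max_{p\in\mathcal K}\Big\{\langle p,q\rangle+t\mathsf H(p)-\sum_dg_d^*(p_d)\Big\},\tag{6.3}$$
where $\mathcal K:=\{p\in\mathcal C:p_d\le\max\sigma_d^2\text{ for all }d\}$ is compact in $L^2$.

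Indeed, Lemma 2.2 gives the lower bound. For the upper bound, note that $g^\nu\circ\operatorname{diag}$ is convex by (3.1) and Lemma 6.2. Apply Lemma 2.1 and (d), and restrict the inner infimum to diagonal paths. The Lipschitz bound in (a) makes $\sum_dg_d^*$ infinite outside $\mathcal K$. Upper semicontinuity gives a maximizer.

Every maximizer $p$ is a subgradient of $S_tg^\nu$ at $q$. We show that the subgradient is unique by a semiconcavity argument of the kind used in [CM]. Take $\zeta\in\mathcal C$ with $q-\zeta\in\mathcal C$. The field with path $q+(r^2-1)\zeta$ can be realized as $W^{q-\zeta}+rW^\zeta$. By (c) and Hölder's inequality, there is a constant $c$ such that
$$r\longmapsto S_tg^\nu\big(q+(r^2-1)\zeta\big)-cr^2$$
is concave.

The subgradient inequality touches this function from below at $r=1$ by a smooth function. It is thus differentiable there, and its derivative determines $\langle p,\zeta\rangle$. The allowed $\zeta$ include all sufficiently small Lipschitz paths in $\mathcal C$, whose span is dense. So $p=p(\nu)$ is unique. By compactness of $\mathcal K$ and continuity of $S_tg^\nu$ in $\nu$, the map $\nu\mapsto p(\nu)$ is continuous.

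*Step 2: Choice of the free marginals.* Put $q':=q+2t\Delta p(\nu)$. The correspondence
$$(\nu_d)_{d\notin E}\longmapsto\prod_{d\notin E}\operatorname*{argmin}_{\nu_d'}g_d^{\nu'_d}(q'_d)$$
has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point. There, $g_d^{\nu_d}(q_d')=\psi_{\mu_d}(q'_d)$ for $d\notin E$, and hence
$$-g_d^*(p_d)\le\psi_{\mu_d}(q_d')-\langle p_d,q_d'\rangle.$$
Substitute this into (6.3), and use $\mathsf H(p)-2\langle p_{E^c},\Delta p\rangle=\mathsf H(p_E)-\mathsf H(p_{E^c})$. We get
$$F(t,q)\le S_tg^\nu(q)\le\sum_{d\notin E}\psi_{\mu_d}(q'_d)+\langle p_E,q\rangle+t\mathsf H(p_E)-t\mathsf H(p_{E^c})-\sum_{d\in E}g_d^*(p_d).$$
For $d\in E$ we have $g_d^{\nu_d}\ge\langle p_d,\cdot\rangle-g_d^*(p_d)$. By (6.2) and Lemma 2.2, the right side above is therefore at most $S_tg^{u,z}(q)$. ∎

*Proof of Corollary 1.3.* An even law with at most $2\ell+2$ atoms has at most $\ell+1$ absolute values, so the law of $|\sigma_d|$ is described by $\ell$ numbers. The two bounds now follow from Theorems 1.1 and 1.2.

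If $D=2$, then $\tau(\Delta)\le1$, and so $\kappa(\Delta)=\tau(\Delta)$.

A symmetric matrix with zero diagonal is positive semidefinite only if it vanishes. For a loopless graph, $\tau(\Delta)$ is therefore the vertex cover number. If the graph is bipartite, König's theorem gives a matching of size $\tau(\Delta)$. Each matched edge is a block with one negative eigenvalue.

A perfect graph can be partitioned into $D-\tau(\Delta)$ cliques. The adjacency matrix of a clique of size $n$ has $n-1$ negative eigenvalues. In both cases we obtain $\kappa(\Delta)\ge\tau(\Delta)$. ∎
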